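# Markov random fields that display their own parameter: stretched exponential accuracy from one picture in dimension five and above

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous Markov random field with finitely many states, finite range and one unknown parameter $\theta\in[0,1]$ is observed once, in a cube of $N=n^d$ sites. For each $d\ge5$ and $\varepsilon>0$ we construct such a model, and an estimator whose error is almost surely at most $\exp\{-n^{d-4}/(\log n)^{4d}\}$ for large $n$. This holds under every stationary Gibbs state, for all $\theta$ in a set of measure at least $1-\varepsilon$. Conversely, in any such model with $d\ge2$, every estimator has error at least $\exp\{-Cn^{d-1}\}$ for large $n$, at almost every $\theta$. Thus, if the dimension may be chosen, accuracy $\exp\{-N^\gamma\}$ is attainable on a set of positive measure exactly when $\gamma<1$.

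## 1. Introduction

Markov random fields are used as models for textures and other spatial data, and their parameters must usually be learned from one large picture. Geman and Graffigne [15] studied the corresponding asymptotic problem: a homogeneous field is observed in a growing cube of $N$ sites, for instance a window onto an infinite volume Gibbs state. They proved that Besag's pseudolikelihood estimate [4] is consistent, whether or not there is a phase transition. Later work supplied large deviation bounds [7], a central limit theorem on the scale $N^{-1/2}$ [9] and, under weak dependence, the efficiency of maximum likelihood [19].

Other rates are expected at phase transitions [10], and nonstandard limits are known for mean field models [8]. But these concern exceptional parameter values, and at any one value an estimator can be made arbitrarily accurate by guessing. In regular models such superefficiency is confined to a null set [21]. So the consistency theorem leaves a basic question. How accurately can one picture determine the parameter, on a set of parameters of positive measure?

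We show that the number of correct digits can be $N^\gamma$, for any $\gamma<1$, if the dimension is large enough and the model is suitably designed. A root-$N$ estimator gives about $\frac12\log N$ digits. We also show that $\gamma=1$ is impossible. The reason for the gain is that a window is influenced by the rest of the lattice. The infinite system can measure its own parameter and leave the result in the window.

Like the texture model of [15], our model has two tiers. The lower tier settles into a quasiperiodic pattern whose frequency $\alpha$ determines $\theta$. The upper tier runs Euclid's algorithm on this pattern and displays the continued fraction of $\alpha$. The main difficulty is to prove that every stationary Gibbs state behaves in this way, although no configuration is forbidden.

The closest earlier constructions come from the theory of quasicrystals. Van Enter, Miękisz and Zahradník [12] stabilized a nonperiodic sequence at positive temperature by ferromagnetic stacking, using interactions of infinite range. Miękisz and Taati [23] obtained nonperiodic Gibbs states for a finite range interaction in four dimensions from a noise-resistant cellular automaton. We use both devices. Our planar matching rules are a version of the Sturmian lattices of [1]. Lemma 4 is in the spirit of Miękisz's strict boundary condition [22], and the behavior of the frequency resembles Aubry's incomplete devil's staircase [2]. The upper tier uses Toom's rule [25] in the manner of Gács and Reif [14], and the passage from automata to Gibbs states in [17]. Other borrowed ideas are credited where they occur.

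The theorems are stated in §2, where the lower bound is also proved. The model is defined in §3, and its two tiers are analyzed in §4 and §5.

## 2. Large picture estimation

*Image model.* Give $\mathbb Z^d$, $d\ge2$, the maximum norm, and let the site variables take values in a finite set $\Omega$. A *model* is an energy
$$U_\theta(x)=\sum_{s}\{V_0(x_{s+\cdot})+\theta V_1(x_{s+\cdot})\},\qquad \theta\in[0,1],\tag{2.1}$$
where $V_0,V_1$ are real functions of finitely many coordinates. This is the setting of [15, §4], with all but one of the parameters known. An *estimator* $\hat\theta_n$ is a function of the restriction of the field $X$ to $S_n=\{1,\dots,n\}^d$.

"Stationary" means translation invariant. We use the variational principle [16, Chapter 15]: the stationary Gibbs states are exactly the stationary measures that maximize the affine functional
$$\Phi_\theta(\mu)=h(\mu)-\mu(V_0+\theta V_1),$$
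where $h$ is entropy per site. The maximum is the pressure $P(\theta)$, the limit of the log partition function per site. The maximizers form a nonempty convex set, and the set of all pairs ($\theta$, maximizer) is weakly compact.

**THEOREM 1 (SURFACE BOUND).** *For each model there is a constant $C$ with the following property. For any estimators $\hat\theta_n$, for Lebesgue almost every $\theta$, and for every Gibbs state of $U_\theta$, with probability one*
$$|\hat\theta_n-\theta|>\exp\{-Cn^{d-1}\}\quad\text{for all large } n.$$

**THEOREM 2 (STRETCHED EXPONENTIAL ACCURACY).** *Let $d\ge5$ and $\varepsilon>0$. There are a model on $\mathbb Z^d$, a set $\Theta\subset[0,1]$ of measure at least $1-\varepsilon$, and estimators $\hat\theta_n$ with the following property. For every $\theta\in\Theta$ and every stationary Gibbs state of $U_\theta$, with probability one*
$$|\hat\theta_n-\theta|\le\exp\{-n^{d-4}/(\log n)^{4d}\}\quad\text{for all large } n.$$

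**REMARKS.** (1) Taking $d>4/(1-\gamma)$ gives accuracy $\exp\{-N^\gamma\}$ for any $\gamma\in(0,1)$. Theorem 1 excludes $\gamma=1$.

(2) It is essential that Theorem 2 covers every stationary Gibbs state. If one could choose the state after seeing $\theta$, one could simply write the digits of $\theta$ in the signs of a stack of independent low temperature Ising planes.

(3) If the boundary values are prescribed in advance, (2.2) below rules out errors $o(1/N)$ on any set of positive measure. The extra accuracy therefore comes from the distribution of the boundary values, which conditional likelihood methods discard.

(4) In a fixed dimension a gap remains between the exponents $d-4$ and $d-1$. We give no construction for $d\le4$. We do not claim that $\Theta$ contains an interval, or that the estimator is cheap to compute.

**PROOF OF THEOREM 1.** Let $\partial S_n$ be the set of sites of $S_n$ that interact with the outside, so that $|\partial S_n|\le C_0n^{d-1}$. Given the values $b$ on $\partial S_n$, the picture has a law $\Pi_\theta(\cdot|b)$ that is the same for all Gibbs states. If $|\theta-\theta'|\le1/N$, then $\Pi_\theta(\cdot|b)\le C_1\Pi_{\theta'}(\cdot|b)$. Cut $[0,1]$ into $N$ equal intervals, use one $\theta'$ in each, and apply Fubini's theorem:
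$$\int_0^1\Pi_\theta(|\hat\theta_n-\theta|\le\epsilon\mid b)\,d\theta\le2C_1N\epsilon.\tag{2.2}$$
Take $\epsilon=\exp\{-Cn^{d-1}\}$ with $C=C_0\log|\Omega|+1$. Then (2.2) is summable over $b$ and $n$. So the integrands have a finite sum for almost every $\theta$, and the Borel–Cantelli lemma applies. ∎

## 3. A two-tiered model

*Planar patterns.* For $\beta\in[0,1]$ and $(x,y)\in\mathbb R^2$ put
$$B_1(u)=\lfloor x+u\beta\rfloor,\quad B_2(v)=\lfloor y+v\beta\rfloor,\quad B_3(w)=\lfloor x+y+w\beta\rfloor.\tag{3.1}$$
The "carry" $\chi(u,v)=B_3(u+v)-B_1(u)-B_2(v)$ is 0 or 1. Define
$$\omega(u,v)=\big(B_1(u+1)-B_1(u),\ B_2(v+1)-B_2(v),\ \chi(u+1,v),\ \chi(u,v+1)\big).\tag{3.2}$$
This depends on $(x,y)$ only modulo 1, and takes values in the six-element set
$$\Omega_0=\{(p,q,p',q')\in\{0,1\}^4:\ p+p'=q+q'\}.$$
Let $\nu_\beta$ be the law of $\omega$ when $(x,y)$ is uniform on the unit square. It is stationary, and it is ergodic if $\beta$ is irrational.

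*Basic field.* For a configuration $x_s=(p_s,q_s,p'_s,q'_s)\in\Omega_0$, $s\in\mathbb Z^d$, let
$$\delta_s=1[p_s\ne p_{s+e_2}]+1[q_s\ne q_{s+e_1}]+1[p'_s\ne q'_{s+e_1-e_2}].$$
Call $s$ a *defect* if $\delta_s>0$. The patterns (3.2) have no defects. The basic field has energy
$$U^0_\theta(x)=\sum_s\Big\{J\sum_{a=3}^d1[x_s\ne x_{s+e_a}]+K\delta_s+p_sq_s-\theta(p_s+q_s)\Big\}.\tag{3.3}$$
The constant $K$ will be large, and $J$ much larger. Under $\nu_\beta$ the last two terms have mean $\beta^2-2\theta\beta$, which favors frequencies near $\theta$.

*Lower tier.* Put $k=d-4$ and write a site as $s=(u,v,w,t)$, with $u,v\in\mathbb Z$, $w\in\mathbb Z^k$ and $t\in\mathbb Z^2$. We call $(u,v,w)$ a *cell* and think of $u$ as time. The lower tier consists of $d-2$ copies of the basic field, one attached to each of the axes $u,v,w_1,\dots,w_k$. In each copy the attached axis plays the role of $e_1$, and another of these $d-2$ axes plays the role of $e_2$. The $p$-components of the copies are written $p^u,p^v,p^1,\dots,p^k$.

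*Upper tier.* Each site also carries a variable $y_s$ made of *registers*
$$\mathrm{mark}_1,\dots,\mathrm{mark}_k,\ \mathrm{last},\ \mathrm{digit}\in\{0,1\},\qquad \mathrm{out},\ \mathrm{back}\in\{0,1,\circ\},$$
where $\circ$ is a blank. We define a prescribed value $f_s(x,y)$ for $y_s$.

The *old value* of a register at $(v',w')$ is the majority of its values at the three sites
$$(u-1,v',w',t),\quad(u-1,v',w',t+(1,0)),\quad(u-1,v',w',t+(0,1)),\tag{3.4}$$
or the first value if all three differ. Below, $v'=v$ and $w'=w$ unless stated otherwise, and the $p$'s are read at $s$.

1. The register $\mathrm{mark}_i$ is $p^i$ if $p^i\ne p^v$. Otherwise it is the old $\mathrm{mark}_i$ at $(v-1,w-e_i)$.
2. The old marks define a forest on $\mathbb Z^k$. A point $w'$ is a root if all its marks are 1. Otherwise its parent is $w'-e_i$, where $i$ is the first index with $\mathrm{mark}_i=0$. Siblings are ordered by this index.
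3. The *input* $a$ at $w$ is $p^u$ if $w$ is a root. It is the old out of the parent if $w$ is a first child, and the old back of the preceding sibling otherwise.
4. The register back is the old back of the last child of $w$, or the old out if $w$ has no children.
5. The register last is $a$ if $a\ne\circ$, and keeps its old value otherwise.
6. The register digit is $a$ if $a$ equals the old last, and keeps its old value otherwise.
7. The register out is $\circ$ if $a$ equals the old digit and differs from the old last. Otherwise it is $a$.

Thus $f_s$ depends on the lower tier at $s$, and on the upper tier at sites of time $u-1$ within distance 1 of $s$. The model of Theorem 2 is
$$U_\theta(x,y)=\sum_{\text{copies}}U^0_\theta+J\sum_s1[y_s\ne f_s(x,y)].\tag{3.5}$$

*Estimator.* For each cell of the window and each register, take the most frequent value along the line $t=(1,1),\dots,(n,1)$. Fix $u=1$. For each $v$, the marks should cut $\mathbb Z^k$ into *boxes*. A box is a product of intervals, each running from one mark up to but excluding the next, and it carries one tree of the forest.

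Among the boxes whose delimiting marks are all visible, choose one of largest volume. List its digits in depth-first order, parents before children. Parse the list as $0^{a_1-1}1^{a_2}0^{a_3}\cdots$ and discard the last run. If $a_1,\dots,a_m$ remain, set
$$\hat\theta_n=\vartheta([0;a_1,\dots,a_m]).$$
Here the brackets denote a continued fraction, and $\vartheta$ is the function in the Proposition below. If any step fails, set $\hat\theta_n=0$.

## 4. The lower tier

In this section $\Phi_\theta$ and $P$ refer to the basic field (3.3), and $\mathcal G_\theta$ is its set of stationary Gibbs states. Fix a small $\kappa>0$. With $\|\cdot\|$ denoting distance to $\mathbb Z$, let
$$\mathcal D=\Big\{\alpha\in[0,1]:\ \|m\alpha\|\ge\frac{\kappa}{m(1+\log m)^2}\text{ for all }m\ge1\Big\}.$$
This set is compact and has measure at least $1-4\kappa$. Its members satisfy $\|m\alpha\|\ge\kappa/2m^2$. Dirichlet's theorem gives coprime $l$ and $m\le n$ with $|m\alpha-l|\le1/n$, and this yields the following fact.

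**(D)** For $\alpha\in\mathcal D$ and $n\ge1$ there is an $m$ with $\kappa n/(1+\log n)^2\le m\le n$ such that any $m$ consecutive points of an orbit $x+j\alpha \pmod 1$ lie within $1/m$ of distinct members of a set of $m$ equally spaced points.

Constants $c,C$ depend only on $d$ and $\kappa$. The letter $\eta$ denotes a quantity of the form $Ce^{-cJ}$, which may change from one occurrence to the next. For example, $CJ(r+1)^C\eta^{(r+1)/2}$ is again bounded by a quantity $\eta^{r+1}$. We always take $J$ large.

Write $\bar s=(s_1,s_2)$, $W_r=[-r,r]^2$ and $Q_r=[-r,r]^d$. A finite set of sites is *thin* if each of its subsets of diameter $\ell$ has at most $\ell+1$ points. We shall see that a sample from $\mu\in\mathcal G_\theta$ is a noisy copy of a planar configuration, its *template*.

**PROPOSITION.** *There is a $K=K(\kappa)$ such that, for all large $J$, there is a 7-Lipschitz function $\vartheta:[0,1]\to[0,1]$ with these properties.*

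*(a) The set $\vartheta(\mathcal D)$ has measure at least $1-33\kappa$.*

*(b) For all but countably many $\alpha\in\mathcal D$, the template has law $\nu_\alpha$ under every $\mu\in\mathcal G_{\vartheta(\alpha)}$.*

**PROOF OF PROPOSITION.** We state four lemmas, deduce the Proposition, and then prove the lemmas.

A bond in one of the directions $e_3,\dots,e_d$ is *broken* if its endpoints carry different symbols. A *phase* for $\theta$ is a Gibbs state $\Pi$ that is invariant and ergodic under the group of translations of the last two coordinates, and satisfies
$$\Pi(\text{all bonds in }F\text{ are broken})\le\rho^{|F|}\tag{4.1}$$
for every finite set $F$ of such bonds. Here $\rho$ is a fixed quantity of the form $\eta$, found in the proof of Lemma 1.

**LEMMA 1.** *Every $\mu\in\mathcal G_\theta$ is a mixture of phases. Every phase $\Pi$ has a nonrandom template $\omega:\mathbb Z^2\to\Omega_0$ such that, for all thin $G$,*
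$$\Pi(X_s\ne\omega(\bar s)\text{ for all }s\in G)\le\eta^{|G|}.\tag{4.2}$$

Segments are thin, so the template can be recovered by majority votes along longer and longer segments in the direction $e_d$. The error probabilities tend to zero uniformly. Hence the template law $\nu$ is stationary, and it is an affine and weakly continuous function of $\mu\in\bigcup_\theta\mathcal G_\theta$. Let $\mathcal T_\theta$ be the set of templates of phases for $\theta$.

**LEMMA 2.** *Let $r\ge0$. Distances between laws are in total variation.*

*(a) If the templates of two phases for $\theta$ agree on $W_{2r}$, their laws on $Q_r$ are within $\eta^{r+1}$. In particular, each $\omega\in\mathcal T_\theta$ belongs to just one phase $\Pi_\omega$.*

*(b) Let $A,A'$ be finite sets, with $A'$ at distance more than $r$ from $s$. In any phase, the conditional laws of $X_s$ given $X_A$ and given $X_{A\cup A'}$ are at expected distance at most $\eta^{r+1}$.*

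*(c) Let $\psi=p_0+q_0$. If $\Pi,\Pi'$ are phases for $\theta,\theta'$ whose templates agree on $W_r$, then $|\Pi(\psi)-\Pi'(\psi)|\le\eta^{r+1}+\eta|\theta-\theta'|$.*

For stationary laws $\nu,\nu'$ on $\Omega_0^{\mathbb Z^2}$, let $\|\nu-\nu'\|_r$ be their distance on $W_r$, and put $\|\nu-\nu'\|_*=\sum_r2^{-r}\|\nu-\nu'\|_r$. Call $\nu'$ *$R$-covered* if every pattern on $W_R$ of positive $\nu'$-probability occurs in a member of $\mathcal T_\theta$. Let
$$g_\theta=K\delta_0+p_0q_0-\theta\psi.$$

**LEMMA 3.** *Let $\mu\in\mathcal G_\theta$ have template law $\nu$.*

*(a) Let $r\ge0$. If $r\ge1$, suppose that $\nu'$ is $R(r)$-covered, where $R(r)=4(r+1)^{d+1}$. Then there is a stationary field $\tau$, depending affinely on $\nu'$, such that*
$$\Phi_\theta(\tau)\ge P(\theta)+\nu(g_\theta)-\nu'(g_\theta)-\eta\|\nu-\nu'\|_*-\eta^{r+1},$$
$$|\tau(\psi)-\mu(\psi)-\nu'(\psi)+\nu(\psi)|\le\eta\|\nu-\nu'\|_*+\eta^{r+1}.$$

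*(b) If $\nu'$ is $R$-covered and is the template law of $\mu'\in\mathcal G_{\theta'}$, then*
$$|\mu'(\psi)-\mu(\psi)-\nu'(\psi)+\nu(\psi)|\le\eta\|\nu-\nu'\|_*+\eta^{R+1}+\eta|\theta-\theta'|.$$

The last lemma is purely planar. Define the *frequency* and the *excess* of a stationary law $\nu$ by
$$\mathrm{fr}(\nu)=\nu(\psi)/2,\qquad E_\alpha(\nu)=K\nu(\delta_0)+\nu\big((p_0-\alpha)(q_0-\alpha)\big).$$
Then
$$\nu(g_\theta)=E_\alpha(\nu)+2(\alpha-\theta)\,\mathrm{fr}(\nu)-\alpha^2,\qquad E_\alpha(\nu_\beta)=(\beta-\alpha)^2.\tag{4.3}$$
A finite pattern is *$\alpha$-legal* if it has positive $\nu_\alpha$-probability. Let $\iota$ reverse the first two coordinates and replace each symbol $(p,q,p',q')$ by $(p,q,1-q',1-p')$. This preserves (3.3). On the patterns (3.2) it acts by $(x,y)\mapsto(-\beta-x,-\beta-y)$ almost everywhere, so it preserves $\nu_\beta$.

**LEMMA 4.** *There is a $K=K(\kappa)$ such that the following hold for $\alpha\in\mathcal D$ and $r\ge1$.*

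*(a) Every $\alpha$-legal pattern on $W_r$ has $\nu_\alpha$-probability at least $cr^{-4}$. If $|\beta-\alpha|\le cr^{-3}$, every $\beta$-legal pattern on $W_r$ is $\alpha$-legal.*

*(b) $E_\alpha(\nu)\ge0$ for every stationary $\nu$.*

*(c) If $\nu$ is also $\iota$-invariant, then $\|\nu-\nu_\alpha\|_r\le Cr^{12}\big(E_\alpha(\nu)+|\mathrm{fr}(\nu)-\alpha|\big)$.*

Granting the lemmas, the Proposition follows in four steps.

*Step 1. If $\mu\in\mathcal G_\theta$ has template law $\nu$ and $\mathrm{fr}(\nu)=\alpha\in\mathcal D$, then $\nu=\nu_\alpha$.*

Since $\nu_\alpha$ is ergodic, we may replace $\mu$ by $(\mu+\iota\mu)/2$. By Lemma 4(c) it is then enough to show that $E=E_\alpha(\nu)$ vanishes.

Suppose $E>0$. By Lemma 4(a) and (c), $\nu_\alpha$ is $R$-covered whenever $E<cR^{-16}$. Take the largest $r\ge1$ with $E<cR(r)^{-16}$, or $r=0$ if there is none. Then $E\ge c(r+2)^{-16(d+1)}$, so $\eta^{r+1}\le\eta E$. Also $\|\nu-\nu_\alpha\|_*\le CE$. Lemma 3(a) and (4.3) now give $\Phi_\theta(\tau)\ge P(\theta)+E-\eta E>P(\theta)$, which is impossible.

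*Step 2. Every $\alpha\in\mathcal D$ occurs as a frequency.*

Let $\mu\in\mathcal G_\theta$. Apply Lemma 3(a) with $r=0$ and $\nu'=\nu_\theta$. With (4.3) and Lemma 4(b), this gives
$$2(\alpha-\theta)\,\mathrm{fr}(\nu)-\alpha^2\le-\theta^2+\eta.\tag{4.4}$$
As $\kappa\le\alpha\le1-\kappa$, we get $\mathrm{fr}(\nu)<\alpha$ at $\theta=0$ and $\mathrm{fr}(\nu)>\alpha$ at $\theta=1$. The set of pairs $(\theta,\mu)$ is compact with nonempty convex fibers, so it is connected. Hence some pair has frequency $\alpha$. Choose one and call its parameter $\vartheta(\alpha)$. By Step 1 its template law is $\nu_\alpha$, and by (4.4)
$$|\vartheta(\alpha)-\alpha|\le\eta.\tag{4.5}$$

*Step 3. The function $\vartheta$ is 7-Lipschitz on $\mathcal D$.*

Let $(\theta,\mu)$ and $(\theta',\mu')$ be the pairs chosen for $\alpha\neq\alpha'$, with $\Delta=\theta'-\theta>0$. By (4.5) we may assume that $|\alpha-\alpha'|$ and $\Delta$ are below any given constant $c$.

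Put $b=\Delta/3$ and take the largest $r$ with $b\le cR(r)^{-3}$. Then $\nu_{\alpha\pm b}$ are $R(r)$-covered, by Lemma 4(a), and $\eta^{r+1}\le\eta b^2$. Let $\tau_\pm$ be the fields given by Lemma 3(a).

The average of $\nu_{\alpha+b}$ and $\nu_{\alpha-b}$ has frequency $\alpha$ and excess $b^2$. Applying Lemmas 3(a) and 4(c) to it,
$$\Phi_\theta(\tau_+)+\Phi_\theta(\tau_-)\ge2P(\theta)-3b^2.$$
Since $\Phi_\theta(\tau_-)\le P(\theta)$, we have $\Phi_\theta(\tau_+)\ge P(\theta)-3b^2$. The same lemmas, applied to $\nu_{\alpha+b}$, give $\tau_+(\psi)\ge\mu(\psi)+(2-\eta)b$. Now
$$P(\theta)-3b^2+\Delta\,\tau_+(\psi)\le\Phi_{\theta'}(\tau_+)\le\Phi_{\theta'}(\mu')\le P(\theta)+\Delta\,\mu'(\psi),$$
and therefore $\mu'(\psi)-\mu(\psi)\ge(1-\eta)\Delta/3$.

For the other direction, use Lemma 3(b) with the largest $R$ such that $|\alpha-\alpha'|\le cR^{-3}$. With Lemma 4 it gives
$$\mu'(\psi)-\mu(\psi)\le(2+\eta)|\alpha-\alpha'|+\eta\Delta.$$
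Hence $\Delta\le7|\alpha-\alpha'|$.

*Step 4. Conclusion.*

Extend $\vartheta$ linearly across the gaps of $\mathcal D$, and by constants at the two ends. By (4.5) its range has length at least $1-4\kappa-2\eta$. The complement of $\mathcal D$ has an image of measure at most $28\kappa$. This proves (a).

All but countably many $\alpha\in\mathcal D$ are limits of $\mathcal D$ from both sides. Take such an $\alpha$, and suppose some state in $\mathcal G_{\vartheta(\alpha)}$ has a different frequency. A proper mixture of it with the state of Step 2 then has frequency $\alpha'\in\mathcal D\setminus\{\alpha\}$. By Step 1 the mixture has template law $\nu_{\alpha'}$. But this law dominates a positive multiple of $\nu_\alpha$, and the two are mutually singular. So every state has frequency $\alpha$, and Step 1 gives (b). ∎

**PROOF OF LEMMA 1.** Restrict the first two coordinates to a square $\Lambda$ of even side $T$, with free boundary. Put the other $m=d-2$ coordinates on the torus $(\mathbb Z/T)^m$. The result is a nearest neighbor model on this torus with spins in $\Omega_0^\Lambda$. It is reflection positive through planes of sites.

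The chessboard estimate [13, Theorem 10.11] therefore applies. It says that if each event $A_c$ depends on the spins at the corners of the unit cube $c$, then
$$\Pr\Big(\bigcap_cA_c\Big)\le\prod_c\Pr(A_c^*)^{1/T^m}.$$
Here $A_c^*$ is the event that the images of $A_c$ under repeated reflection in the faces occur in all $T^m$ cubes.

Given $F$, keep at least $|F|/m$ of its bonds that have a common direction. Assign each to the cube whose least corner is its lower endpoint. Let $A_c$ say that the bonds assigned to $c$ are broken, and let $Z_c\subset\Lambda$ be their planar positions.

On $A_c^*$, at least $2^{1-m}T^m$ bonds are broken over each point of $Z_c$. Reset all sites over $Z_c$ to one fixed symbol. This lowers the energy by at least $(2^{1-m}J-C)|Z_c|T^m$, and the map is at most $6^{|Z_c|T^m}$ to one. So (4.1) holds on the torus, with $\rho=Ce^{-cJ}$.

We transfer this bound to $\mu\in\mathcal G_\theta$; compare [5]. Place disjoint translates of $F$ periodically in the box, and let $M$ count those that are entirely broken. Let $\ell^{-d}$ be their density. For $\lambda>0$, expanding a product shows that on the torus
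$$\log \mathbb Ee^{\lambda M}\le(e^\lambda-1)\rho^{|F|}T^d\ell^{-d}.$$
Gibbs's inequality, applied to the marginal of $\mu$ in the box, gives
$$T^d\Phi_\theta(\mu)+\lambda\mu(M)\le T^dP(\theta)+\log \mathbb Ee^{\lambda M}+o(T^d).$$
Let $T\to\infty$ and then $\lambda\to0$. We obtain (4.1) for $\mu$.

Decompose $\mu$ into its ergodic components $\Pi$ for the translations of the last two coordinates. These are Gibbs states, because the invariant events are almost surely tail events. By the ergodic theorem, the $j$th moment of $\Pi(F\text{ broken})$ is a limit of averaged probabilities that $j$ translates of $F$ are all broken. Most such translates are disjoint, so the moment is at most $\rho^{j|F|}$. Letting $j\to\infty$ shows that almost every $\Pi$ is a phase.

Now fix a phase and a plane parallel to the last two axes. A *contour* is a connected component of the edges dual to the broken bonds in this plane. By (4.1) and the usual count of connected sets, all contours are finite, and a given site is enclosed by one with probability at most $\eta$.

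Two sites with different symbols are separated by a dual circuit or an infinite dual path. So all unenclosed sites of the plane carry the same symbol, and by ergodicity it is nonrandom. Planes adjacent in one of the directions $e_3,\dots,e_{d-2}$ have the same symbol, since otherwise a bond between them would be broken with probability at least $1-\eta$. This defines $\omega$. Every *error*, meaning a site with $X_s\ne\omega(\bar s)$, is enclosed by a contour.

A contour $\gamma$ encloses at most $|\gamma|$ points of a thin set $G$. If all points of $G$ are errors, there are therefore distinct contours of total size at least $|G|$, enclosing distinct designated points of $G$. Distinct contours share no bonds, and $\sum_{\gamma\text{ around }s}\rho^{|\gamma|/2}\le1$. So the probability is at most $2^{|G|}\rho^{|G|/2}$. ∎

**PROOF OF LEMMA 2.** We use van den Berg's exchange of disagreement clusters [3]. Sites are adjacent if they are at distance 1. For any coupling $(X,X')$ of two phases, let $\mathcal C_s$ be the cluster of $s$ in the union of the two error sets. It is empty if $s$ is in neither. We claim that
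$$\Pr(\mathcal C_s\text{ contains a site at distance}\ge r\text{ from }s)\le\eta^{r+1}.\tag{4.6}$$

On this event there is a chain of distinct contours of $X$ or $X'$, of total size $\ell\ge r+1$. The first encloses $s$, and each later one encloses a site within distance 1 of a site enclosed by its predecessor. There are at most $C^\ell$ such chains. In each, at least half the bonds belong to one field, so its probability is at most $\rho^{\ell/2}$. This proves (4.6).

(a) Take $X,X'$ independent. Over $W_{2r}$, each site where they disagree is an error of one of them. So, outside an event of probability $\eta^{r+1}$, the disagreement clusters meeting $Q_r$ lie in $Q_{2r}$. When they do, exchange $X$ and $X'$ on these clusters. This involution preserves the sum of the two energies, and hence the measure. It interchanges the restrictions to $Q_r$.

(b) Let $X'$ be a conditionally independent copy of $X$ given $X_A$. Exchange the two on the disagreement cluster of $s$ whenever it lies in $s+Q_r$. This shows that $(X_s,X_A,X_{A'})$ and $(X'_s,X_A,X_{A'})$ have laws within $\eta^{r+1}$, which is the assertion.

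(c) Take $X,X'$ independent, and exchange them on the disagreement cluster $\mathcal C$ of the origin whenever $\mathcal C\subset Q_r$. In that case $\mathcal C\subset\mathcal C_0$. The exchange reverses the sign of $\psi(X)-\psi(X')$, and changes log probabilities by at most $2|\theta-\theta'||\mathcal C|$. Use $|a-b|\le(a+b)|\log(a/b)|$ on each exchanged pair. The difference of the means is then at most $\eta^{r+1}+C|\theta-\theta'|\,\mathbb E|\mathcal C_0|$. Finally, $\mathbb E|\mathcal C_0|\le\eta$ by (4.6). ∎

**PROOF OF LEMMA 3.** Call a function $F$ on $\mathcal T_\theta$ *regular* if $|F|\le\eta$, and $|F(\omega)-F(\omega')|\le\eta^{j+1}$ whenever $\omega=\omega'$ on $W_j$. For each pattern on $W_j$ that occurs in $\mathcal T_\theta$, let $F_j$ be the value of $F$ at one template with that pattern. Then $|F_0|\le\eta$ and $|F_j-F_{j-1}|\le\eta^j$. If $\nu'$ is $R$-covered, telescoping gives
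$$|\nu(F)-\nu'(F_R)|\le\eta\|\nu-\nu'\|_*+\eta^{R+1}.\tag{4.7}$$
The function $\Pi_\omega(\psi)-\psi(\omega)$ is regular, by Lemmas 1 and 2(a). Part (b) follows from (4.7) and Lemma 2(c).

For (a), order the residue classes of $\mathbb Z^d$ modulo $r+1$. Let $N_s$ be the set of sites of $s+Q_r$ in classes earlier than that of $s$. Let $u_s$ be the summand of (3.3), let $H$ denote entropy, and put
$$F^s(\omega)=H_{\Pi_\omega}(X_s\mid X_{N_s})-\Pi_\omega(u_s)+g_\theta(\omega(\bar s+\cdot)).$$

This function is regular, with $\bar s$ as origin. The bound $|F^s|\le\eta$ comes from (4.2). Entropy on six symbols is Hölder continuous. So, by Lemma 2(b), replacing $N_s$ by $N_s\cap(s+Q_j)$ changes the first term by at most $\eta^{j+1}$. After this replacement Lemma 2(a) applies.

The template over a cube of side $n$ has entropy $O(n^2)=o(n^d)$. So conditioning on the template does not alter the entropy per site. The chain rule then gives
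$$P(\theta)=\Phi_\theta(\mu)\le\operatorname{avg}_s\nu(F^s)-\nu(g_\theta),\tag{4.8}$$
where the average is over one period. If $r=0$, take for $\tau$ the noiseless field $X_s=\omega(\bar s)$ with $\omega\sim\nu'$. Both assertions follow.

If $r\ge1$, we patch $\tau$ together from local conditional laws; a similar device appears in [6]. Draw $\omega$ from $\nu'$, and generate the classes in order. Draw $X_s$ from $\Pi_{\omega_s}(\cdot\mid X_{N_s})$, independently within a class. Here $\omega_s\in\mathcal T_\theta$ agrees with $\omega$ on $\bar s+W_{2r}$, and is chosen by a translation covariant rule from that pattern. Average over the translates of the ordering of classes to obtain a stationary $\tau$.

Fix $\omega$ and $s$. Let $\omega'\in\mathcal T_\theta$ agree with $\omega$ on $\bar s+W_R$, where $R=R(r)$. Let $\mathcal A$ be the smallest set that contains $s+Q_r$ and contains $N_a$ whenever it contains $a$. It lies within $r+r(r+1)^d$ of $s$.

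Generate $\Pi_{\omega'}$ on $\mathcal A$ site by site, in the same order. At a site $a$, all earlier sites outside $N_a$ are at distance more than $r$. By Lemma 2(b) and then 2(a), the conditional law at $a$ is at expected distance at most $\eta^{r+1}$ from the one used for $\tau$. Couple the two constructions step by step. Since $|\mathcal A|$ is polynomial in $r$, the law of $\tau$ on $s+Q_r$, given $\omega$ and the ordering, is within $\eta^{r+1}$ of that of $\Pi_{\omega'}$.

Given $\omega$ and all earlier sites, the law of $X_s$ under $\tau$ depends only on $X_{N_s}$. Hence $h(\tau)\ge\operatorname{avg}_sH(X_s\mid X_{N_s},\omega)$, and so
$$\Phi_\theta(\tau)\ge\operatorname{avg}_s\nu'(F^s_R)-\nu'(g_\theta)-\eta^{r+1}.$$
Together with (4.7) and (4.8), this proves the first assertion. The second follows from the same coupling and (4.7), applied to $\Pi_\omega(\psi)-\psi(\omega)$. ∎

**PROOF OF LEMMA 4.** "Legal" will mean $\alpha$-legal.

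*Regions without defects.* In a square without defects, $p$ depends only on $u$ and $q$ only on $v$. Let $B_1,B_2$ be their partial sums. By the third matching rule, the quantity
$$B_1(u+1)+B_2(v)+p'=B_1(u)+B_2(v+1)+q'$$
depends only on $u+v$. Call it $B_3(u+v+1)$. The configuration then has the form (3.2) with $\chi\in\{0,1\}$, though not necessarily the form (3.1). Writing $\nabla_mB(u)=B(u+m)-B(u)$, we have
$$\begin{aligned}\nabla_mB_1(u)-\nabla_mB_2(v)&=\chi(u,v+m)-\chi(u+m,v),\\ \nabla_mB_3(u+v)-\nabla_mB_1(u)&=\chi(u+m,v)-\chi(u,v).\end{aligned}\tag{4.9}$$
Both differences lie in $[-1,1]$.

Put $b_i(u)=B_i(u)-u\alpha$, and suppose that $W_{r+2}$ has no defects. We claim that the pattern on $W_r$ is legal if $b_1,b_2$ oscillate by less than 1 on $[-r,r+1]$ and $b_3$ does so on $[-2r,2r+2]$.

Indeed, the intervals $I_i=(\max b_i,\min b_i+1)$ are then nonempty. Since $b_3(u+v)-b_1(u)-b_2(v)\in\{0,1\}$,
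$$\max b_1+\max b_2<\min b_3+1,\qquad\max b_3<\min b_1+\min b_2+2.$$
So $I_1+I_2$ meets $I_3$. On the nonempty open set $\{x\in I_1,\ y\in I_2,\ x+y\in I_3\}$, (3.1) holds with $\beta=\alpha$. This proves the claim.

*Part (a).* If $m|\beta-\alpha|<\|m\alpha\|$ for all $m\le4r+2$, the $m$-increments in (3.1) are $\lfloor m\alpha\rfloor$ or $\lceil m\alpha\rceil$. The claim then gives the second assertion.

Let $\Gamma_j=\mathbb Z+\{-j,\dots,j\}\alpha$. The points $(x,y)$ that produce a given legal pattern on $W_r$ form, modulo 1, a convex polygon
$$\{x\in I_1,\ y\in I_2,\ x+y\in I_3\},\tag{4.10}$$
where the intervals have length at most 1 and endpoints in $\Gamma_{3r}$. There are $O(r^2)$ such polygons. Their vertices lie in $\Gamma_{6r}^2$, so their edges have length at least $cr^{-2}$. Each therefore has area at least $cr^{-4}$.

*Hats.* Let $\lambda_L(u)=(1-|u|/L)_+$. A *hat* of size $L$ is a translate of $\lambda_L(u)\lambda_L(v)$. It is *clean* if there is no defect within $10L$ of its center. For a clean hat, centered at 0 say, the sum of $(p-\alpha)(q-\alpha)$ weighted by the hat is $A_1A_2$, where
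$$A_i=\sum_u\lambda_L(u)(\nabla_1B_i(u)-\alpha)=\frac1L\sum_{u=-L+1}^0\nabla_LB_i(u)-L\alpha.$$
By (4.9), $A_1-A_2$ is the difference between the means of $\chi$ over two $L\times L$ squares in $W_L$. In particular $|A_1-A_2|\le1$.

We prove two bounds for clean hats. First, if $L\ge C_1r^4$ and the pattern on $z+W_r$ is illegal for some $z\in W_L$, then
$$A_1A_2\ge cL^2r^{-6}.\tag{4.11}$$
By the claim, some $m$-increment of some $B_i$, with $m\le4r+2$, differs from $m\alpha$ by at least 1. Say it is at least $\lceil m\alpha\rceil+1$; the other sign is similar. By (4.9), for $j=1$ or for $j=2$,
$$\nabla_mB_j(u)\ge\lceil m\alpha\rceil\ge m\alpha+\kappa/2m^2\qquad\text{for all }|u|\le L.$$
Multiply by $\lambda_L(u)/m$ and sum. Shifting $\lambda_L$ by less than $m$ changes it by at most $2m$ in $\ell^1$, so $A_j\ge\kappa L/2m^3-2m$. Since $|A_1-A_2|\le1$, (4.11) follows when $C_1$ is large.

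Second, every clean hat satisfies
$$A_1A_2\ge-CL^{-1/4}.\tag{4.12}$$
Always $A_1A_2\ge-(A_1-A_2)^2/4\ge-1/4$. So we may assume that $r=\lfloor(L/C_1)^{1/4}\rfloor\ge1$. By (4.11) we may also assume that all patterns on $z+W_r$, $z\in W_L$, are legal. Within each of them,
$$\chi(u,v)=\{x+u\alpha\}+\{y+v\alpha\}-\{x+y+(u+v)\alpha\}$$
for some $x,y$, where braces denote fractional parts. Take $m$ from (D) with $n=r$. The mean of $\chi$ over each $m\times m$ square in $W_L$ is then $\frac12+O(1/m)$. Hence $|A_1-A_2|\le C(1/m+m/L)\le CL^{-1/8}$, which proves (4.12).

*Part (b).* Let $M$ be a large power of 2. The hats of size $M$ centered on $M\mathbb Z^2$ sum to 1. Using
$$\lambda_{2L}(u)=\tfrac12\lambda_L(u-L)+\lambda_L(u)+\tfrac12\lambda_L(u+L),$$
repeatedly replace each unclean hat of size greater than 1 by hats of half its size. After collecting equal hats, we have written 1 as a combination of clean hats and hats of size 1. The coefficients lie in $[0,1]$, since a hat equals 1 at its center.

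Each hat of size $L<M$ in this combination has a defect within $21L$ of its center. So there are at most $C$ hats of each such size per defect. Also, a site with no defect within $22C_1r^4$ is covered only by clean hats of size at least $C_1r^4$.

Now sum $(p-\alpha)(q-\alpha)$ over a large square using this partition of unity. Use (4.11) where it applies, recalling that a hat has total weight $L^2$. Use (4.12) for the other clean hats, and the bound $-1$ for unclean hats. The numbers $L^{-1/4}$ are summable over powers of 2. Take expectations, divide by the area, and let first the square and then $M$ grow. With $Q=\nu((p_0-\alpha)(q_0-\alpha))$, we obtain
$$Q+C_2\nu(\delta_0)\ge cr^{-6}\,\nu(\text{illegal pattern on }W_r,\text{ no defect within }22C_1r^4).$$
Set $K=C_2+1$ and $E=E_\alpha(\nu)$. Then
$$0\le\nu(\delta_0)\le E,\qquad|Q|\le CE,\qquad\nu(\text{illegal pattern on }W_r)\le Cr^8E.\tag{4.13}$$

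*Part (c).* The argument is a quantitative dissection by translations and half-turns, as in [18]. Put $R=100r$ and $\zeta=r^8E+|\mathrm{fr}(\nu)-\alpha|$. Since $p-q=q'-p'$, the third matching rule gives $|\nu(p_0)-\nu(q_0)|\le\nu(\delta_0)$. So both means are $\alpha+O(\zeta)$.

For each legal pattern on $W_R$, spread its $\nu$-probability uniformly over its polygon. Extend periodically to obtain a measure $\sigma$ on $\mathbb R^2$. Because $\nu$ is $\iota$-invariant, $\sigma$ is invariant under $(x,y)\mapsto(-\alpha-x,-\alpha-y)$.

Consider a polygon $T$ of bounded diameter whose sides lie on lines where $x$, $y$ or $x+y$ is a constant in $\Gamma_{20r}$. The number of points of $(x,y)+\mathbb Z^2$ in $T$ is a bounded function of the pattern on $W_{20r}$. The measure $\sigma(T)$ is the $\nu$-integral of this function over the event that the pattern on $W_R$ is legal. Translating $T$ by a vector in $\Gamma_{20r}^2$ just moves the window in which the pattern is read. By stationarity and (4.13), it changes $\sigma(T)$ by $O(\zeta)$.

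If a bounded interval $I$ has endpoints in $\Gamma_{20r}$, the number of points of $x+\mathbb Z$ in $I$ is $|I|+b_1(u)-b_1(u')$ for some fixed $|u|,|u'|\le20r$. This is $|I|$ plus or minus a sum of $O(r)$ terms $p(u)-\alpha$. The same holds for $y$ and $q$. Multiply the two expressions, and read $p(u)$ and $q(v)$ at the common site $(u,v)$. For a rectangle $T$ as above, this gives
$$\sigma(T)=\operatorname{area}(T)+O(r^2\zeta).\tag{4.14}$$

Next let $T=\{x>a_1,\ y>a_2,\ x+y<a_3\}$, with $a_i\in\Gamma_{3r}$ and legs of length at most 3. Together with a half-turn of itself, $T$ tiles a square. This half-turn is the symmetry of $\sigma$ followed by a translation in $\Gamma_{16r}^2$. The two halves therefore have the same measure up to $O(\zeta)$, and (4.14) holds for $T$.

Finally, by inclusion and exclusion over the endpoints of the three intervals, each polygon (4.10) is a signed sum of at most eight such triangles. So each legal pattern on $W_r$ has the same probability under $\nu$ and $\nu_\alpha$, up to $O(r^2\zeta)$. Sum over the $O(r^2)$ legal patterns, and use (4.13) for the illegal ones. ∎

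## 5. The upper tier

**PROOF OF THEOREM 2.** We may assume that $\varepsilon$ is small. Take $\kappa=\varepsilon/33$, take $K$ from Lemma 4, and take $J$ large. Three more lemmas are needed. The first says that the upper tier does not disturb the lower one.

**LEMMA 5.** *Under a stationary Gibbs state of (3.5), each copy of the basic field has its law in $\mathcal G_\theta$, up to the permutation of axes. The events $\{Y_s\ne f_s(X,Y)\}$ are independent, each of probability at most $\eta$.*

The second describes the computation without noise. Suppose that, for each of the first $d-2$ axes $a$, the component $p^a$ has the *ideal value*
$$p^a_s=\lfloor\phi_a+s_a\alpha\rfloor-\lfloor\phi_a+(s_a-1)\alpha\rfloor.\tag{5.1}$$
We define *forced* registers inductively. A register of a cell is forced to a value if the rules give it that value whenever the $p$'s are ideal and the old values of registers already forced are the forced ones. All other old values may be arbitrary.

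**LEMMA 6.** *Suppose $\alpha=[0;a_1,a_2,\dots]$ is irrational and $\phi_i-\phi_v\notin\mathbb Z+\alpha\mathbb Z$ for $i=1,\dots,k$. Then every register of every cell is forced. The forced marks are*
$$\mathrm{mark}_i=1\big[\{\phi_i+w_i\alpha\}<\{\phi_v+v\alpha\}\big].\tag{5.2}$$
*In each box the forced digits, in depth-first order, form an initial segment of $0^{a_1-1}1^{a_2}0^{a_3}\cdots$.*

The third controls the noise. A *triple* of the site $(u,v,w,t)$ is a set (3.4) with $(v',w')$ within distance 1 of $(v,w)$. Given a set $\mathcal F$ of sites, called *faults*, the *infected* set is the smallest set that contains $\mathcal F$ and contains a site whenever it contains two members of one of its triples.

**LEMMA 7.** *Suppose that a random set $\mathcal F$ satisfies $\Pr(G\subset\mathcal F)\le\eta^{|G|}$ for all thin $G$, where $\eta$ is small enough. Then, with probability one, for all large $n$ each line of $S_n$ parallel to an axis has at most $n/50$ infected sites.*

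We first deduce the theorem. The set of $\alpha$ with $a_m\ge j$ has measure at most $C/j$ [20]. So, for almost every $\alpha$, we have $a_m\le m^2$ eventually, and the series $\sum_m\min(a_m,m^2)/(m\log^3(m+1))$ converges. By Kronecker's lemma,
$$a_1+\dots+a_m=o(m\log^3m)\quad\text{for almost every }\alpha.\tag{5.3}$$
Let $\mathcal D'$ be the set of $\alpha\in\mathcal D$ that satisfy (5.3) and part (b) of the Proposition, and put $\Theta=\vartheta(\mathcal D')$. Lipschitz maps preserve null sets, so $\Theta$ has measure at least $1-\varepsilon$.

Fix $\alpha\in\mathcal D'$ and a stationary Gibbs state for $\theta=\vartheta(\alpha)$. By Lemma 5 and the Proposition, the $p$-components of the templates have the form (5.1), with random $\phi_a\in\mathbb R/\mathbb Z$. Translation along $w_i$ rotates $\phi_i$ by $\alpha$ and fixes $\phi_v$. Hence $\phi_i-\phi_v$ is uniform, and Lemma 6 applies almost surely.

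Call $s$ a fault if $Y_s\ne f_s(X,Y)$, or if some copy differs at $s$ from its template. There are $d-1$ kinds of fault. If a thin set $G$ consists of faults, one kind accounts for at least $|G|/(d-1)$ of them. Subsets of thin sets are thin, so Lemmas 1 and 5 give the hypothesis of Lemma 7.

Suppose a register differs from its forced value at a site that is not a fault. Then one of the old values used in forcing it is wrong. So a register forced earlier is wrong at two sites of a triple. By induction, every site with a wrong register is infected. By Lemma 7, for all large $n$ the majority votes of the estimator return the forced values in every cell of the window.

It remains to find a large box. By (D), any $\lfloor n/3\rfloor$ consecutive points of an orbit meet every open arc of length $g=C(\log n)^2/n$. Choose $v\in[1,n]$ with $g<\{\phi_v+v\alpha\}<2g$. By (5.2), each axis $w_i$ then has at least two marks in $[1,n]$. Two such marks at distance $\ell$ satisfy $\|\ell\alpha\|<2g$, so $\ell\ge cn/(\log n)^4$. The box used by the estimator therefore has volume
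$$V\ge cn^k/(\log n)^{4k}.$$

Its digits reveal $a_1,\dots,a_m$, where $m$ is the largest index with $a_1+\dots+a_m\le V$. By (5.3), $m\ge cn^k/(\log n)^{4k+3}$ for large $n$. The $m$th convergent is within $2^{1-m}$ of $\alpha$. Hence
$$|\hat\theta_n-\theta|\le7\cdot2^{1-m}\le\exp\{-n^{d-4}/(\log n)^{4d}\}$$
for all large $n$. ∎

**PROOF OF LEMMA 5.** Let $y_s$ have $b$ possible values, and put $z=1+(b-1)e^{-J}$. In a finite box, sum out the upper tier from the last time to the first. Up to boundary terms, each site contributes the factor $z$, whatever the lower tier may be. So the pressure of (3.5) is $(d-2)P(\theta)+\log z$, where $P$ is the pressure of the basic field.

Identify the values of $y_s$ with $\mathbb Z/b$, and put $\xi_s=Y_s-f_s(X,Y)$. In a box, $Y$ is determined by $X$, $\xi$ and the values of $Y$ on the boundary. Hence $h(X,Y)$ is at most $h(\xi)$ plus the sum of the entropies of the copies. The variational functional of (3.5) is therefore at most
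$$\sum_{\text{copies}}\Phi_\theta(\text{law of the copy})+\big[h(\xi)-J\Pr(\xi_0\ne0)\big].$$
Each term of the sum is at most $P(\theta)$. The bracket is at most $\log z$, with equality only if the $\xi_s$ are independent and $\Pr(\xi_s=0)=1/z$. For a stationary Gibbs state all these bounds must be equalities. ∎

**PROOF OF LEMMA 6.** Put $\Delta(w_i,v)=\{\phi_i+w_i\alpha\}-\{\phi_v+v\alpha\}$. Then $0<|\Delta|<1$, and
$$\Delta(w_i,v)=\Delta(w_i-1,v-1)-(p^i-p^v).$$
If $p^i\ne p^v$, then $\Delta<0$ exactly when $p^i=1$. If $p^i=p^v$, then $\Delta$ is unchanged. So rule 1 forces (5.2), provided that $p^i\ne p^v$ somewhere on the backward diagonal. This must happen. Otherwise $\Delta$ would be a nonzero constant along that diagonal, while $\{\phi_i+w_i\alpha\}$ comes arbitrarily close to both 0 and 1.

Fix $v$ and a box. The forest restricts to one tree on the box, rooted at its least corner, and this tree does not depend on $u$. By rules 3 and 4, the input of each vertex other than the root is a delayed copy of the register out of its predecessor in depth-first order.

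A *Sturmian word* of irrational slope $\beta\in(0,1)$ is the sequence of increments of $\lfloor x+m\beta\rfloor$ or of $\lceil x+m\beta\rceil$, $m\in\mathbb Z$. Equivalently, its 1's occupy the positions $\lceil y+j/\beta\rceil$ or $\lfloor y+j/\beta\rfloor$, $j\in\mathbb Z$. Exchanging the two letters gives a Sturmian word of slope $1-\beta$.

Suppose that the input of a vertex is forced at all times, and that its nonblank letters form a Sturmian word of slope $\beta$. This is true at the root, with $\beta=\alpha$. By symmetry assume $\beta<1/2$. Then 11 never occurs, and 00 occurs arbitrarily far in the past. So last is forced at all times, and digit is forced to 0.

Consequently out is forced. It is the input with the 0 that follows each 1 made blank. This is the classical derived word [24]. The formula for the positions of the 1's shows that it is Sturmian, with $1/\beta$ replaced by $1/\beta-1$.

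Let $\xi=(1-\beta)/\beta$ be the ratio of 0's to 1's. We have shown that a vertex displays 0 and subtracts 1 from $\xi$ if $\xi>1$. Otherwise it displays 1 and subtracts 1 from $1/\xi$. At the root $\xi=[a_1-1;a_2,a_3,\dots]$. Induction along the depth-first order completes the proof. ∎

**PROOF OF LEMMA 7.** We sort the faults into islands of increasing size, a method due to Gács; see [11, 14]. Let $L_0=10$ and $L_{j+1}=2^{j+16}L_j$. Put $\mathcal F_0=\mathcal F$. Let $\mathcal F_{j+1}$ consist of those $s\in\mathcal F_j$ for which some $s'\in\mathcal F_j$ satisfies
$$L_j<|s-s'|\le L_{j+1}/10.$$
The points of $\mathcal F_j\setminus\mathcal F_{j+1}$ have *rank* $j$. They fall into islands of diameter at most $L_j$, at mutual distances greater than $L_{j+1}/10$.

*High ranks are rare.* Each $s\in\mathcal F_j$ has a *witness*: the set $\{s\}$ if $j=0$, and in general the union of the witnesses of $s$ and $s'$ at the previous level. By induction, a witness of level $j$ consists of $2^j$ faults within $L_j/5$ of $s$, and its two halves are at least $3L_{j-1}/5$ apart.

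A witness is thin. Indeed, a subset with more than one point lies in a smallest sub-witness, of some level $i$, and meets both its halves. It then has at most $2^i$ points and diameter at least $3L_{i-1}/5\ge2^i$.

The number $n_j$ of possible witnesses at $s$ satisfies $n_{j+1}\le L_{j+1}^dn_j^2$. Since $\sum_j2^{-j}\log L_j<\infty$, we have $n_j\le C^{2^j}$. So $\Pr(s\in\mathcal F_j)\le(C\eta)^{2^j}$. By the Borel–Cantelli lemma, almost surely
$$\mathcal F_j\text{ has no point within }4L_{j+1}\text{ of the origin, for all large }j.\tag{5.4}$$
In particular, every fault has finite rank.

*Low ranks are sparse.* Consider a path of $T$ sites, with steps of length 1, along which some coordinate is strictly monotone. The $(3L_i+1)$-neighborhood of an island of rank $i$ contains at most $8L_i$ sites of the path. The path meets at most $1+20T/L_{i+1}$ such neighborhoods. So the neighborhoods of all ranks $i<j$ together contain at most
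$$\sum_{i<j}8L_i(1+20T/L_{i+1})\le(T+L_j)/100\tag{5.5}$$
of its sites.

*Infection stays near its island.* Any one site is infected by a finite set of faults. Fix such a set. Let $I_j$ be the set infected by its members of rank at most $j$, with $I_{-1}$ empty. We claim that each $s\in I_j\setminus I_{j-1}$ is within $3L_j$ of a fault of rank $j$. We use induction on $j$, and for fixed $j$ on the time coordinate of $s$.

A site of $I_j\setminus I_{j-1}$ that is not a fault of rank $j$ has a triple with two members in $I_j$. At least one of them is outside $I_{j-1}$. Both are, unless the site is within distance 1 of $I_{j-1}$; call the site *obstructed* in that case.

Any two members of a triple offer a step that does not increase $t_1$, a step that does not increase $t_2$, and a step that increases $t_1+t_2$. Follow three backward paths from $s$ within $I_j\setminus I_{j-1}$. The first always takes the first kind of step at unobstructed sites, and similarly for the second and third. Each path ends at a fault of rank $j$.

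By the induction on time, all sites of these paths other than $s$ are within $3L_j$ of islands of rank $j$. Such islands are far apart, so the three paths end in the same island. If the third path has $T$ steps, the others have at most $T+L_j$. By the induction on $j$ and (5.5), each has at most $b=(T+2L_j)/100$ obstructed steps.

The third path increases $t_1+t_2$ by at least $T-b$. Its endpoint is within $L_j$ of the other two endpoints, so it increases each of $t_1$ and $t_2$ by at most $b+L_j$. Thus $T\le3b+2L_j$, which gives $T\le3L_j$. This proves the claim.

Finally, let $L_j\le n<L_{j+1}$, with $n$ large. By (5.4), no fault of rank $i\ge j$ is within $3L_i$ of $S_n$. By the claim and (5.5), each line of $S_n$ has at most $(n+L_j)/100\le n/50$ infected sites. ∎
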